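# Escape Times off the Stiefel Branch in Gaussian Index Models: Norm Collapse, Continuous Exponents, and Iterated-Exponential Search Phases

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian multi-index model; population gradient flow; information exponent; weak recovery; weight spectrum; saddle connection.

**2020 Mathematics Subject Classification:** 37C29, 62R07, 68T07.

## Abstract

We study the time that square-loss population gradient flow needs to reach a fixed small overlap with the teacher in planted Gaussian index models, when the student weights are unconstrained. For rank one and even polynomial links, we determine this time whenever the weight norm, evolved from one at zero overlap, collapses to zero or converges to a nondegenerate minimum. Collapse produces laws that no information exponent describes. From a uniform unit initialization, the links $u^8-12u^6+\beta u^4$, $20\le\beta\le25$, realize the escape times $(\log d)^{3/2}$, $d^\gamma$ for every real $\gamma>0$, and $e^{\Theta(d)}$. On the sphere the same links escape in time of order $\log d$ or $d$.

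In rank two, for all $N$ and $L$ we construct a polynomial link, independent of $d$, that agrees with the phase-retrieval link $\|h\|^2$ up to Hermite degree $L$. From Gaussian initialization, the flow recovers the teacher subspace with probability tending to one. However, its overlap remains $O(d^{-1/2})$ for a time that is an $N$-fold iterated exponential of $d$. With orthonormal weights the same link escapes in time of order $\log d$. These links are finely tuned, and all results concern the noiseless population flow.

## 1 Introduction

One integer governs the search phase of spherical single-index regression. If student and teacher share an even link whose first nonconstant Hermite degree is $s$, population gradient flow raises the overlap from order $d^{-1/2}$ to a small constant in time of order

$$\log d\quad(s=2),\qquad d^{(s-2)/2}\quad(s>2).\tag{1.1}$$

Aiad [1] derives these scales on the Stiefel branch $W^\top W=I$ of a theory in which the unconstrained flow closes on two finite Gram matrices. A natural guess extends (1.1) to that closed system: the norms relax in bounded time, and the flow is then either trapped or escapes according to (1.1), with $s$ recomputed at the relaxed norm. We prove this guess in one regime and show how badly it can fail outside it.

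Let $x\sim N(0,I_d)$, let $\Theta\in\mathbb R^{d\times p}$ have orthonormal columns, and let $W\in\mathbb R^{d\times p}$. With $h=W^\top x$ and $y=\Theta^\top x$, the planted risk and its flow are

$$R(W)=\tfrac12\mathbb E(\sigma(h)-\sigma(y))^2,\qquad \dot W=-\nabla R(W).$$

Put

$$Q=W^\top W,\qquad M=W^\top\Theta,\qquad S=M^\top Q^{-1}M.$$

The eigenvalues of $S$ are the squared cosines of the principal angles between student and teacher. We call $(\operatorname{Tr}S)^{1/2}$ the overlap and define the escape time

$$T_\eta=\inf\{t\ge0:\operatorname{Tr}S(t)\ge\eta^2\}.$$

Small weights therefore count as successful if they point in a good direction. We write $X_d\asymp_{\mathbb P}a_d$ when $X_d/a_d$ and its reciprocal are tight as $d\to\infty$, and $\log_N$ for the $N$-fold iterated logarithm.

**Contributions.** First, we classify the rank-one escape times of even polynomial links under one nondegeneracy assumption (Theorem 3.2). The guess above is correct when the norm settles at a positive nondegenerate minimum. When the norm collapses, the spherical time scale can be raised to a power or exponentiated. Second, we exhibit one family of octic links that realizes every positive power of $d$, as well as an exponential law with an explicit limit distribution (Corollary 3.3). Third, we show that in rank two the search phase from Gaussian initialization can last an iterated exponential of any prescribed height, although the flow ends by recovering the teacher subspace (Theorem 5.2). The delay takes place at vanishing overlap, in the motion of the two singular values of $W$.

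The information exponent is due to Ben Arous, Gheissari, and Jagannath [2]. Bietti, Bruna, and Pillaud-Vivien [3] prove polynomial time scales for a Grassmannian flow with a learned link, and show that planted Stiefel flows can be trapped. Our examples do escape, so they also constrain bounds that assume the absence of trapping. The closest rank-one work is that of Wu [14], who expresses the unconstrained risk through dilated Hermite coefficients and leaves its analysis from random initialization open. Nwemadji, Loureiro, and Barbier [9] find that a non-unit variance can make the prefactor of $\log d$ diverge in a fine-tuning model. Bocchi et al. [4] describe norm relaxation before the plateau in quadratic networks.

The rank-two construction borrows three ideas. Chains of strict saddles give descent times exponential in the number of saddles [5, 15]. Iterated exponentials from chains of degenerate saddles are classical in the Dulac problem [7]. Gaussian averaging suppresses correlations with rapid oscillations, as in [12]. Our contribution is to realize such a chain in the zero-overlap dynamics of a planted model of fixed rank, while keeping its low Hermite coefficients and its eventual recovery.

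## 2 Gram Flow

For a polynomial link, $R(W)=\mathcal R(Q,M)$, where $\mathcal R$ is a polynomial independent of $d$. Let $\mathcal R_Q$ be its gradient among symmetric matrices. Then $\nabla R=2W\mathcal R_Q+\Theta\mathcal R_M^\top$, and the closure of [1, Theorem 2.2] reads

$$\dot M=-2\mathcal R_QM-\mathcal R_M,\qquad 
\dot Q=-2(\mathcal R_QQ+Q\mathcal R_Q)-\mathcal R_MM^\top-M\mathcal R_M^\top.\tag{2.1}$$

The terms containing $\mathcal R_Q$ cancel in the derivative of the squared overlap:

$$\frac{d}{dt}\operatorname{Tr}S=-2\operatorname{Tr}\big[M^\top Q^{-1}\mathcal R_M(I-S)\big].\tag{2.2}$$

We use Price's identities [11], valid for smooth $\psi(h,y)$ whose derivatives grow at most exponentially:

$$\partial_{Q_{ii}}\mathbb E\psi=\tfrac12\mathbb E\partial_{h_i}^2\psi,\qquad
\partial_{Q_{12}}\mathbb E\psi=\mathbb E\partial_{h_1}\partial_{h_2}\psi,\qquad
\partial_{M_{ij}}\mathbb E\psi=\mathbb E\partial_{h_i}\partial_{y_j}\psi.\tag{2.3}$$

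They give

$$\partial_{Q_{12}}^2\mathbb E\psi=4\,\partial_{Q_{11}}\partial_{Q_{22}}\mathbb E\psi\tag{2.4}$$

and, for a univariate polynomial $\phi$,

$$\operatorname{Cov}(\phi(h_i),\phi(y_j))=\sum_{\ell\ge1}\frac{M_{ij}^\ell}{\ell!}\,\mathbb E\phi^{(\ell)}(h_i)\,\mathbb E\phi^{(\ell)}(y_j).\tag{2.5}$$

## 3 Rank-One Escape Laws

Let $p=1$, $\rho=\|W\|$, and $\mu=M/\rho$. For independent standard Gaussians $Z,Z'$ and the orthonormal Hermite polynomials $\widehat{\mathrm{He}}_\ell$, set

$$c_\ell(\rho)=\mathbb E[\sigma(\rho Z)\widehat{\mathrm{He}}_\ell(Z)],\qquad c_\ell=c_\ell(1),\qquad s=\min\{\ell\ge1:c_\ell\ne0\}.$$

Then $R=V(\rho)-B(\rho,\mu)$, where

$$V(\rho)=\tfrac12\mathbb E(\sigma(\rho Z)-\sigma(Z'))^2,\qquad B(\rho,\mu)=\sum_{\ell\ge s}c_\ell\,c_\ell(\rho)\,\mu^\ell.$$

In polar coordinates the flow is

$$\dot\rho=-V'(\rho)+\partial_\rho B,\qquad \dot\mu=\rho^{-2}(1-\mu^2)\,\partial_\mu B.\tag{3.1}$$

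We start from $\rho=1$ and $\mu=\delta>0$. For even links the sign of $\mu$ is immaterial. The spherical time scales are

$$\tau_2(\delta)=\log(1/\delta),\qquad \tau_j(\delta)=\delta^{2-j}\quad(j>2).$$

For a nonconstant polynomial link, $V$ is coercive. Hence the solution of $\dot\rho=-V'(\rho)$, $\rho(0)=1$, has a limit $\rho_*\ge0$.

**Assumption 3.1** (Norm relaxation). *The link $\sigma$ is a nonconstant even polynomial, and either $\rho_*=0$ or $V''(\rho_*)>0$.*

**Theorem 3.2** (Classification of escape times). *Under Assumption 3.1, the following statements hold for every sufficiently small $\eta>0$, as $\delta\downarrow0$.*

*(i) Suppose $\rho_*>0$. Then either $T_\eta=\infty$ for all small $\delta$, or $T_\eta\asymp\tau_j(\delta)$ for an even integer $j\ge s$. The first alternative holds if $c_s\,c_s(\rho_*)<0$. The second holds with $j=s$ if $c_s\,c_s(\rho_*)>0$.*

*(ii) Suppose $\rho_*=0$. Define the leading terms at zero by*

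$$V(\rho)=V(0)+v\rho^a+O(\rho^{a+2}),\qquad c_s\,c_s(\rho)=b\rho^n+O(\rho^{n+2}),$$

*with $v>0$ and $b\ne0$, and put $\kappa=a(a-2)v/(sb)$. If $b<0$ or $n>a$, then $T_\eta=\infty$ for all small $\delta$. Otherwise,*

$$\begin{aligned}
T_\eta&\asymp\tau_s(\delta)^{(a-2)/(a-n)}&&\text{if } n<a,\\
T_\eta&\asymp\log(1/\delta)&&\text{if } n=a=2,\\
T_\eta&\asymp\delta^{-\kappa}&&\text{if } n=a>2,\ s=2,\\
\log T_\eta&\sim\frac{\kappa}{s-2}\,\delta^{2-s}&&\text{if } n=a>2,\ s>2.
\end{aligned}$$

*Proof.* The line $\mu=0$ is invariant, and $|\dot\mu|\le C\mu^{s-1}$ when $\rho$ lies in a compact subset of $(0,\infty)$. The trajectory therefore reaches any fixed neighborhood of $(\rho_*,0)$ in bounded time. It arrives with overlap $\mu_0\asymp\delta$, and $\mu_0\sim\delta$ if $s>2$. We restart time there.

(i) The equation $\partial_\rho R=0$ defines an even analytic curve $\rho=k(\mu)=\rho_*+O(\mu^s)$. The reduced risk is even and analytic, and

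$$\bar R(\mu):=R(k(\mu),\mu)=V(\rho_*)-c_s\,c_s(\rho_*)\mu^s+O(\mu^{s+2}).$$

Let $-\gamma\mu^j$ be its first nonconstant term. If $\bar R$ is constant, take $\gamma=0$ and $j=4$. Put $\zeta=\rho-k(\mu)$. Since $k'(\mu)$ and $\partial_\rho\partial_\mu R$ are $O(\mu)$, in a small box $|\zeta|\le\zeta_0$, $0<\mu\le\eta$ we have

$$\dot\mu=-\frac{1-\mu^2}{\rho^2}\big(\bar R'(\mu)+O(\mu|\zeta|)\big),\qquad 
\frac{d|\zeta|}{dt}\le-c|\zeta|+C|\gamma|\mu^j.$$

For $\eta$ small relative to $\zeta_0$, the trajectory can leave the box only through $\mu=\eta$. If $j=2$, then $\dot\mu/\mu$ has the sign of $\gamma$ and modulus of order one, which proves the claim.

If $j\ge4$, shrinking the box makes $|\dot\mu|/\mu$ as small as desired. For large $C'$, the function $Y=|\zeta|-C'|\gamma|\mu^j$ then satisfies $\dot Y\le-cY$. Thus $|\zeta|\le\zeta_0e^{-ct}+C'|\gamma|\mu^j$, and

$$\dot\mu=j\gamma\rho^{-2}\mu^{j-1}(1+O(\mu^2))+O(e^{-ct})\,\mu.$$

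An integrating factor bounded above and below removes the last term. If $\gamma\le0$, we obtain $\mu\le C\delta$ for all time. If $\gamma>0$, we obtain $\tilde\mu\asymp\mu$ with $d\tilde\mu/dt\asymp\tilde\mu^{j-1}$, so $T_\eta\asymp\delta^{2-j}$.

(ii) For even $i$ and $\ell$, the moment $\mathbb E[Z^i\widehat{\mathrm{He}}_\ell(Z)]$ vanishes if $i<\ell$ and is positive otherwise. The order of $c_\ell(\rho)$ at zero is thus the smallest exponent $i\ge\ell$ that occurs in $\sigma$. It is nondecreasing in $\ell$. Consequently $n\ge s$, and $B$ is $\rho^n\mu^s$ times a polynomial in $(\rho^2,\mu^2)$ with constant term $b$.

Start at $\rho=\rho_0$ and work in a small box $\rho\le2\rho_0$, $\mu\le\eta$. There $\dot\mu$ has the sign of $b$, and $|\rho^{-1}\partial_\rho B|\le C\mu|\dot\mu|$. Define

$$r(t)=\rho(t)\exp\Big(-\int_0^t\rho^{-1}\partial_\rho B\,dt'\Big).$$

Then $\dot r/r=-V'(\rho)/\rho<0$ and $|\log(\rho/r)|\le C|\mu^2-\mu_0^2|$. Again the box can be left only through $\mu=\eta$. This settles the case $b<0$.

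For $b>0$ we have $\rho=r(1+O(\mu^2))$, so

$$\dot r=-av\,r^{a-1}\big(1+O(r^2+\mu^2)\big),\qquad 
\dot\mu=sb\,r^{n-2}\mu^{s-1}\big(1+O(r^2+\mu^2)\big).\tag{3.2}$$

Separating variables gives, up to time $T_\eta$,

$$\int_{\mu_0}^{\mu(t)}u^{1-s}(1+O(u^2))\,du=\frac{sb}{av}\int_{r(t)}^{\rho_0}u^{n-a-1}(1+O(u^2))\,du.\tag{3.3}$$

At $\mu(t)=\eta$, the left side is $\log(1/\delta)+O(1)$ for $s=2$, and $(1+o(1))\delta^{2-s}/(s-2)$ for $s>2$. If $n>a$, the right side is bounded, so there is no escape for small $\delta$.

Suppose $n\le a$. If $T_\eta$ were infinite, (3.2) would give $r\to0$, and the right side of (3.3) would diverge. Hence $T_\eta<\infty$, and $r_\eta:=r(T_\eta)$ tends to zero with $\delta$. The right side of (3.3) at time $T_\eta$ is of order $r_\eta^{n-a}$ if $n<a$. It equals $\frac{sb}{av}\log(1/r_\eta)+O(1)$ if $n=a$. Finally, the first equation of (3.2) gives

$$T_\eta\asymp r_\eta^{2-a}\quad(a>2),\qquad T_\eta\asymp\log(1/r_\eta)\quad(a=2).\tag{3.4}$$

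Eliminating $r_\eta$ yields the four laws, since $n=2$ forces $s=2$. $\square$

**Octic specialization.** The three laws that are absent from (1.1) all occur in the family

$$\sigma_\beta(u)=u^8-12u^6+\beta u^4,\qquad 20\le\beta\le25.$$

Gaussian moments give

$$\mathbb E\sigma_\beta(Z)=3(\beta-25),\qquad \mathbb E\sigma_\beta''(Z)=12(\beta-20),\qquad \mathbb E\sigma_\beta^{(4)}(Z)=720+24\beta.$$

Thus $s=2$ for $\beta>20$, and $s=4$ for $\beta=20$.

**Corollary 3.3** (Every power, and an exponential). *Let $\sigma=\sigma_\beta$ and let $W(0)$ be uniform on the unit sphere. For every fixed $\eta\in(0,1)$,*

$$\begin{aligned}
T_\eta&\asymp_{\mathbb P}(\log d)^{3/2}&&\text{if }\beta=25,\\
T_\eta&\asymp_{\mathbb P}d^{\frac{25-\beta}{4(\beta-20)}}&&\text{if }20<\beta<25,\\
d^{-1}\log T_\eta&\longrightarrow\frac{3}{80Z^2}\ \text{ in distribution}&&\text{if }\beta=20.
\end{aligned}$$

*Proof.* We first verify collapse. With $q=\rho^2$, the moments $\mathbb EZ^{2i}=(2i-1)!!$ give

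$$\frac{dV}{dq}=210q^3D(q)+18(25-\beta)\,q\,(\beta-90q+70q^2),$$

where

$$\begin{aligned}
D(q)&=\beta^2-270\beta q+(21384+297\beta)q^2-54054q^3+38610q^4\\
&=(\beta-135q+148.5q^2)^2+q^2(3159-13959q+16557.75q^2).
\end{aligned}$$

Since $13959^2<4\cdot2959\cdot16557.75$, we have $D(q)\ge200q^2$. Moreover,

$$\beta-90q+70q^2\ge70(q-\tfrac27)^2-50(q-\tfrac27)\ge-250q^4,$$

because $(q-\frac27)/q^4$ is maximal at $q=\frac8{21}$, where it is less than $5$. Hence $dV/dq\ge(42000-22500)q^5>0$, and $\rho_*=0$.

By (2.5),

$$B=\rho^4\big(72\beta(\beta-20)\mu^2+\beta(720+24\beta)\mu^4\big)+O(\rho^6),\tag{3.5}$$

so $n=4$ and $b>0$. For $\beta=25$ we have $a=8$. For $\beta<25$ we have $a=4$ and $v=9\beta(25-\beta)$. This gives $\kappa=(25-\beta)/(2(\beta-20))$ for $20<\beta<25$, and $\kappa=3/40$ for $\beta=20$. Since $\sqrt d\,\delta\to|Z|$ in distribution, Theorem 3.2 proves the claim for every small threshold $\eta_0$.

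For $\eta_0\le\mu\le\eta<1$ and small $\rho$, equations (3.1) and (3.5) give $\dot\mu\asymp\rho^2$ and $\dot\rho=O(\rho^3)$. The norm therefore changes by a bounded factor between the two thresholds. The additional time is $O(\rho(T_{\eta_0})^{-2})$, which is $O(T_{\eta_0})$ by (3.4). $\square$

## 4 Planar Saddle Chains

In rank two, the column norms $\rho=(\rho_1,\rho_2)$ will follow a planar gradient flow. We first design this flow. Fix $N\ge1$ and let $\mathcal D=[\frac14,N+3]^2$. A function on $\mathcal D$ is *symmetric* if it is invariant under $\rho_1\leftrightarrow\rho_2$.

Put $P_j=(j+2,2)$ for $0\le j\le N$, and $P_*=(1,\frac12)$. At each of these points use centered orthonormal coordinates $(\xi,\zeta)$, with axes in the directions $(1,-1)$ and $(-1,-1)$.

Choose a simple curve $\Gamma$ in the interior of $\mathcal D$ as follows. It runs along the diagonal from $(\frac12,\frac12)$ to $P_0$, and then within $\{\rho_1>\rho_2\}$ through $P_1,\dots,P_N$ to $P_*$. It is smooth between these points. It enters each $P_j$ along the positive $\zeta$-axis and leaves along the positive $\xi$-axis, so each corner is a right turn. It enters $P_*$ along the $\xi$-axis. Prescribe

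$$F=\begin{cases}
\zeta^2/2-\xi^4/4&\text{near the diagonal, in the coordinates at }P_0,\\
-j+\zeta^2/2-\xi^3/3&\text{near }P_j,\quad 1\le j\le N,\\
-N-1+\zeta^2+\xi^2/2&\text{within distance }1/10\text{ of }P_*.
\end{cases}\tag{4.1}$$

Along the remaining parts of $\Gamma$, interpolate these values with negative derivative, and extend them constantly along short normal segments. On overlaps, these extensions agree with (4.1) to first order along $\Gamma$. A partition of unity and a reflection therefore give a smooth symmetric $F$ for which the arcs of $\Gamma$ are orbit segments of $-\nabla F$. At all the marked points, $\partial_1\partial_2F=\frac12$.

**Definition 4.1.** A smooth symmetric $\tilde F$ *carries a chain* if $-\nabla\tilde F$ has equilibria, again denoted $P_0,\dots,P_N,P_*$, with the following properties.

1. Their positions and Hessians are within $1/100$ of those for $F$.
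2. Near $P_j$ there are coordinates in which
$$\dot\xi=e_1\xi^{n_j+1}+e_2\xi\zeta,\qquad \dot\zeta=-e_3\zeta.\tag{4.2}$$
Here the $e_i$ are continuous, $e_1>0$, $n_0=2$, and $n_j=1$ for $j\ge1$.
3. The diagonal orbit through $(1,1)$ enters $P_0$ along the positive $\zeta$-axis. For $j<N$, the orbit leaving $P_j$ along the positive $\xi$-axis enters $P_{j+1}$ along the positive $\zeta$-axis. For $j=N$ it converges to $P_*$.
4. At each $P_j$, the quadrant $\xi,\zeta>0$ lies to the right of the incoming and outgoing orbits.

A perturbation of $F$ usually destroys the chain. It can be restored by adjusting $2N+1$ parameters.

**Lemma 4.2** (Persistence in families). *There are an integer $k\ge2$, a number $\varepsilon_0>0$, and an affine family $F_\lambda$ of smooth symmetric functions, indexed by a closed ball $\mathcal B\subset\mathbb R^{2N+1}$, with the following property. Every smooth family $\tilde F_\lambda$ of symmetric functions satisfying*

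$$\|\nabla\tilde F_\lambda-\nabla F_\lambda\|_{C^k(\mathcal D\times\mathcal B)}<\varepsilon_0$$

*has a member that carries a chain. Moreover, $F_\lambda=F$ within distance $1/10$ of $P_*$.*

*Proof.* Write $\lambda=(\alpha,\gamma)$ and set

$$F_\lambda=F+\sum_{j=0}^N\alpha_jA_j+\sum_{j=1}^N\gamma_jC_j.$$

The added functions are symmetric, and we describe them on $\{\rho_1\ge\rho_2\}$. The function $A_j$ is supported close to $P_j$. Near that point it equals $\xi^2$ if $j=0$, and $\xi$ otherwise. The function $C_j$ is supported close to an interior point of the arc from $P_{j-1}$ to $P_j$. It vanishes on the arc, and its normal derivative there is nonnegative and not identically zero.

Suppose that no $k,\varepsilon_0$ work. Then for each $m$ there is a family $F^{(m)}_\lambda$, with no member carrying a chain, whose gradient is as close as we wish to $\nabla F_\lambda$ in $C^m$. Take bump functions $\chi_m$ with disjoint supports in $(0,\infty)$ and $\chi_m(1/m)=1$. If the errors decrease fast enough, then

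$$X_{\lambda,\epsilon}=-\nabla F_\lambda-\sum_m\chi_m(\epsilon)\nabla(F_\lambda^{(m)}-F_\lambda)$$

is smooth in all variables. It suffices to find a chain for every small $\epsilon$, since $\epsilon=1/m$ then gives a contradiction.

We first restore the zero eigenvalues. Near $P_j$, $j\ge1$, impose $X=0$ and $\det DX=0$. At $\epsilon=0$ these equations are, up to signs, $(\alpha_j-\xi^2,\zeta,2\xi)=0$. Their Jacobian in $(\xi,\zeta,\alpha_j)$ is invertible. Near $P_0$, work on the invariant diagonal and require an equilibrium with zero transverse eigenvalue. At $\epsilon=0$ the equations are $(\zeta,2\alpha_0)=0$. The implicit function theorem gives smooth $\alpha(\gamma,\epsilon)$ and $P_j(\gamma,\epsilon)$, with $\alpha(\gamma,0)=0$.

Each $P_j$ now has one zero and one negative eigenvalue. By the invariant manifold theorem with parameters [13, Chapter 5], its local stable manifold and a local center manifold can be chosen jointly $C^r$ in the point and the parameters, for any finite $r$. Straightening them gives (4.2), because the leading coefficient on the center manifold remains near one. At $P_0$ no quadratic term appears: the field $\dot\xi$ is odd in $\xi$, and the center manifold has the form $\zeta=O(\xi^2)$.

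Next we restore the connections. Place a transversal on the $j$th arc after the support of $C_j$. Let $D_j(\gamma,\epsilon)$ be the signed gap on it between the orbit leaving $P_{j-1}$ and the stable manifold of $P_j$. Then $D_j$ is $C^1$, $D_j(0,0)=0$, and $\partial_{\gamma_i}D_j(0,0)=0$ for $i\ne j$.

For $i=j$ we use Melnikov's computation [6]. If $Y$ is the derivative of the outgoing orbit with respect to $\gamma_j$, then

$$\frac d{dt}\det(X,Y)=(\operatorname{div}X)\det(X,Y)-\det(X,\nabla C_j).$$

The determinant is zero before the support of $C_j$. The forcing has one sign and does not vanish identically. Thus $\partial_{\gamma_j}D_j(0,0)\neq0$, and the implicit function theorem gives $\gamma(\epsilon)\to0$ with all gaps equal to zero. The remaining requirements of Definition 4.1 are open conditions. $\square$

The next lemma estimates the passage of one corner in the presence of transverse variables $z$.

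**Lemma 4.3** (Corner passage). *Fix $n\in\{1,2\}$ and $b>0$. Suppose that, as long as $|\xi|,|\zeta|\le b$,*

$$\dot\xi=e_1\xi^{n+1}+e_2\xi\zeta+O(|z|^2),\qquad \dot\zeta=-e_3\zeta+O(|z|^2),\qquad |z(t)|\le|z(0)|e^{-3t/4},$$

*with $e_1\asymp1$, $e_2=O(1)$, and $\frac34\le e_3\le\frac54$. Start from $(\xi,\zeta)=(\delta,b)$, where $\delta\downarrow0$ and $|z(0)|^2=o(\delta)$. Then the trajectory exits at a point $(b,\delta')$ and a time $t_*$ satisfying*

$$t_*\asymp\delta^{-n},\qquad \delta'>0,\qquad \log(1/\delta')\asymp t_*,\qquad |z(t_*)|^2=o(\delta').$$

*Proof.* We have $\dot\zeta<0$ at $\zeta=b$. Since $\frac32>\frac54$, variation of constants gives

$$\zeta(t)=\big(b+O(|z(0)|^2)\big)\exp\Big(-\int_0^te_3\Big).\tag{4.3}$$

In particular, $\zeta$ is positive and has bounded integral. The function $\tilde\xi=\xi\exp(-\int_0^te_2\zeta)$ is comparable to $\xi$ and satisfies

$$\frac{d\tilde\xi}{dt}=\tilde e_1\tilde\xi^{n+1}+E(t),\qquad \tilde e_1\asymp1,\qquad \int|E|=o(\delta).$$

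It follows that $\tilde\xi\ge\delta/2$. Hence $\hat\xi=\tilde\xi-\int_0^tE$ is also comparable to $\xi$, and $d\hat\xi/dt\asymp\hat\xi^{n+1}$. This gives exit through $\xi=b$ at a time $t_*\asymp\delta^{-n}$. The other claims follow from (4.3), which also gives $|z(t_*)|^2/\delta'\le C|z(0)|^2e^{-t_*/4}$. $\square$

## 5 Rank-Two Search Phase

Let $p=2$. Call a polynomial on $\mathbb R^2$ *admissible* if it is even in each variable and invariant under their exchange. Write $\mathbb E_Q$ for expectation over $h\sim N(0,Q)$, and $\Pi_L$ for the standard Gaussian Hermite projection onto degrees at most $L$.

A Gram state is *nonresonant* if $Q\succ0$ and $We\ne\Theta e'$ for all $e,e'\in\{\pm1\}^2$. This condition depends only on $(Q,M)$. On such states, we can add a potential in $Q$ to the risk without changing any low Hermite coefficient.

**Lemma 5.1** (Adding a Gram potential). *Let $\sigma_0$ be admissible, let $f_\lambda$, $\lambda\in\mathcal B$, be an affine family of admissible polynomials, and let $\mathcal C$ be a compact set of nonresonant states. There are affine families of admissible links $\sigma^{(m)}_\lambda$ with $\Pi_L\sigma^{(m)}_\lambda=\Pi_L\sigma_0$ whose risks satisfy*

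$$\mathcal R_{\sigma_\lambda^{(m)}}(Q,M)-C_m(\lambda)\longrightarrow\mathcal R_{\sigma_0}(Q,M)+\tfrac14\mathbb E_Qf_\lambda.$$

*Here $C_m(\lambda)$ does not depend on the state. The convergence is uniform on $\mathcal C\times\mathcal B$, together with every derivative in $(Q,M,\lambda)$.*

*Proof.* Consider first the non-polynomial link

$$\sigma=\sigma_0+H-\Pi_LH,\qquad H(h)=\big(\omega+\omega^{-1}f_\lambda(h)\big)\cos(\omega h_1)\cos(\omega h_2).$$

For a polynomial $\psi$ and a fixed linear form $\ell$ in $(h,y)$, the expectation $\mathbb E[\psi e^{i\omega\ell}]$ is a polynomial in $(\omega,Q,M)$ times $\exp(-\omega^2\operatorname{Var}\ell/2)$. It decays exponentially, with all derivatives, wherever $\operatorname{Var}\ell$ is bounded below. In particular, the coefficients of $\Pi_LH$ tend to zero.

Expand the risk into such terms. Each nonzero form $\ell$ that occurs involves only $h$, involves only $y$, or equals $e^\top h-e'^\top y$ with sign vectors $e,e'$. All their variances are bounded below on $\mathcal C$. Apart from a constant, the non-oscillating terms are the risk of $\sigma_0-\Pi_LH$ and

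$$\tfrac18\mathbb E_Q(\omega+\omega^{-1}f_\lambda)^2=\tfrac18\omega^2+\tfrac14\mathbb E_Qf_\lambda+O(\omega^{-2}).$$

This proves the convergence as $\omega\to\infty$.

For fixed $\omega$, replace the cosines in $H$ by Taylor polynomials before forming $H-\Pi_LH$. These polynomials and all their derivatives are bounded by $e^{|t|}$ at the argument $t$. By (2.3) and dominated convergence, the risks converge with all derivatives as the degree grows. A diagonal sequence completes the proof. $\square$

**Theorem 5.2** (Iterated-exponential search with eventual recovery). *For all integers $N\ge1$ and $L\ge2$, there is a polynomial $\sigma:\mathbb R^2\to\mathbb R$ with $\Pi_L\sigma=\|h\|^2$ such that the following statements hold when $W(0)$ has independent $N(0,1/d)$ entries.*

1. *For every $0<\eta\le\frac12$, we have $\log_NT_\eta\asymp_{\mathbb P}d$.*
2. *There are times $t_d$ with $\log_Nt_d\asymp_{\mathbb P}d$ and $\sup_{t\le t_d}\operatorname{Tr}S(t)=O_{\mathbb P}(1/d)$.*
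3. *With probability tending to one as $d\to\infty$, $S(t)\to I_2$ as $t\to\infty$.*

*Proof.* **Step 1: the potential.** Take $F_\lambda,k,\varepsilon_0$ from Lemma 4.2, with $\varepsilon_0\le10^{-3}$. At $Q=\operatorname{diag}(\rho_1^2,\rho_2^2)$, the map $\mathbb E_Q$ sends $h_1^{2i}h_2^{2j}$ to a positive multiple of $\rho_1^{2i}\rho_2^{2j}$. Polynomial approximation therefore gives an affine family of admissible $u_\lambda$ such that

$$U_\lambda(Q)=\mathbb E_Qu_\lambda,$$

restricted to diagonal $Q$, satisfies the inequality of Lemma 4.2 with $\varepsilon_0/2$.

Each restriction is uniformly convex within distance $1/10$ of $(1,\frac12)$. It has a minimum close to that point, and its mixed derivative there is positive. The function $U_\lambda$ is even in $Q_{12}$. By (2.4), the corresponding diagonal matrix $Q_\lambda$ is thus a nondegenerate local minimum of $U_\lambda$ among all symmetric matrices.

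Define

$$\mathcal K=\Big\{(Q,M):\ \tfrac15I\preceq Q\preceq\tfrac65I,\quad \operatorname{Tr}Q+2|Q_{12}|\le\tfrac32,\quad MM^\top\preceq Q\Big\}.$$

By compactness of $\mathcal B$, there are $r_0>0$ and $A\geq1$ such that, for every $\lambda$, the ball $\|Q-Q_\lambda\|_{\mathrm F}\le r_0$ satisfies the first two constraints and

$$AU_\lambda(Q)\ge AU_\lambda(Q_\lambda)+10\qquad\text{when }\|Q-Q_\lambda\|_{\mathrm F}=r_0.\tag{5.1}$$

**Step 2: the link.** Let $\mathrm{He}_\ell$ denote the monic Hermite polynomials. For $2J+2>L$, put

$$\sigma_0(h)=\phi(h_1)+\phi(h_2),\qquad \phi(u)=u^2-\frac{2^{-J}\,\mathrm{He}_{2J+2}(u)}{(2J+2)(2J+1)!!}.$$

Then $\Pi_L\sigma_0=\|h\|^2$. Since $\mathbb E\,\mathrm{He}_{2J}(\sqrt qZ)=(2J-1)!!\,(q-1)^J$,

$$\Phi(q):=\mathbb E\phi''(\sqrt qZ)=2-\Big(\frac{q-1}2\Big)^J.$$

By (2.5), up to a constant,

$$\mathcal R_{\sigma_0}=\tfrac12\mathbb E_Q(\sigma_0-2)^2-B_0,\qquad 
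B_0=\sum_{i,j}\big(\Phi(Q_{ii})M_{ij}^2+b_JM_{ij}^{2J+2}\big),\qquad 0<b_J\le4^{-J}.$$

As $J\to\infty$, $B_0\to2\|M\|_{\mathrm F}^2$ in $C^2(\mathcal K)$, while $\Phi\to-\infty$ uniformly on $[3.9,\infty)$.

Fix a small $\varepsilon>0$, depending only on Step 1. Choose $J$ so that the $C^2$ error is below $\varepsilon/2$ and $\Phi\le-A$ on $[3.9,\infty)$. Apply Lemma 5.1 with

$$f_\lambda=4Au_\lambda-2(\sigma_0-2)^2.$$

For $\mathcal C$ take the union of $\mathcal K$ and the states $(\operatorname{diag}(\rho_1^2,\rho_2^2),0)$, $\rho\in\mathcal D$. These states are nonresonant; on $\mathcal K$ this follows from $\|We\|^2\le\frac32<2=\|\Theta e'\|^2$. The limiting risk is $AU_\lambda(Q)-B_0(Q,M)$.

For large $m$, Lemma 4.2 supplies a parameter $\lambda$ such that the risk $\mathcal R$ of $\sigma=\sigma_\lambda^{(m)}$ has the following properties.

(a) The function $\tilde F(\rho)=A^{-1}\mathcal R(\operatorname{diag}(\rho_1^2,\rho_2^2),0)$ carries a chain.

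(b) At $P_0,\dots,P_N$, the Hessian of $\mathcal R$ in $M$ is at least $A$ times the identity.

(c) On $\mathcal K$, up to a constant,

$$\mathcal R=AU_\lambda(Q)-2\|M\|_{\mathrm F}^2+E(Q,M),\qquad \|E\|_{C^2(\mathcal K)}\le\varepsilon.\tag{5.2}$$

This fixes the link, independently of $d$.

**Step 3: the search phase.** In this step we rescale time by $A$. Put $\rho_i=\sqrt{Q_{ii}}$ and $z=(Q_{12},M)$. The risk is invariant under $M\mapsto-M$ and under a sign change of the first column of $W$. Hence at $z=0$ its first derivatives in $z$ vanish, as do its mixed derivatives in $Q_{12}$ and $M$. For $\rho\in\mathcal D$ and small $z$, equation (2.1) gives

$$\dot\rho=-\nabla\tilde F(\rho)+O(|z|^2),\qquad |\dot z|\le C|z|,\qquad \|\dot M\|_{\mathrm F}\le C\|M\|_{\mathrm F}.\tag{5.3}$$

At $P_j$ we have $\mathcal R_Q=0$. By (2.1) and (2.4), the linearized transverse equations are

$$\dot Q_{12}=-\Big(\frac{\rho_1}{\rho_2}+\frac{\rho_2}{\rho_1}\Big)(\partial_1\partial_2\tilde F)\,Q_{12},\qquad \dot M=-A^{-1}\mathcal R_{MM}[M].$$

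Since $\partial_1\partial_2\tilde F\ge0.49$, the first contracts at rate at least $0.98$. By (b), the second contracts at rate at least one. The coefficient $e_3$ in (4.2) is within $1/100$ of one at $P_j$. Lemma 4.3 therefore applies in a sufficiently small fixed box at every corner.

Between boxes, choose coordinates that straighten $-\nabla\tilde F$. The transit takes bounded time. By (5.3), $|z|$ grows by at most a constant factor, and the coordinate transverse to the chain changes by $O(|z|^2)$. Thus a trajectory at distance $\delta$ to the right of the chain, with $|z|^2=o(\delta)$, reaches the next box on the right, at distance of order $\delta$, still with $|z|^2=o(\delta)$.

At initialization $\rho\to(1,1)$ in probability, and $\sqrt d\,(\rho_1-\rho_2,Q_{12},M)$ has a nondegenerate Gaussian limit. On an event of probability arbitrarily close to one, the quantities $|\rho_1-\rho_2|$, $|z|$, and $\|M\|_{\mathrm F}$ are all of order $d^{-1/2}$. We work on this event. By exchange symmetry we may assume $\rho_1>\rho_2$, which is the right side of the diagonal.

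Induction with Lemma 4.3 shows that the trajectory passes every corner. The passage times $t_j$ satisfy

$$t_0\asymp d,\qquad \log t_j\asymp t_{j-1}\quad(1\le j\le N).$$

Hence $\log_Nt_N\asymp d$. After a further bounded time the trajectory enters any fixed neighborhood of $P_*$. Let $t_d\asymp t_N$ be this entry time in the original units. Until then $|z|\le C|z(0)|$, which proves statement 2. Also, by (5.3),

$$\|M(t_d)\|_{\mathrm F}\ge c\,d^{-1/2}e^{-Ct_d}.\tag{5.4}$$

**Step 4: escape and recovery.** By (5.2) and the uniform convexity in Step 1, the Gram matrix at $P_*$ is within $O(\varepsilon)$ of $Q_\lambda$. We may thus assume that $Q(t_d)$ lies in the ball of (5.1), with $AU_\lambda(Q(t_d))\le AU_\lambda(Q_\lambda)+1$. On $\mathcal K$ we have $2\|M\|_{\mathrm F}^2\le3$ and $|E|\le1$. Since the risk decreases, (5.1) keeps the trajectory in $\mathcal K$ for all $t\ge t_d$.

The error $E$ is even in $M$, so $\mathcal R_M=-4M+O(\varepsilon\|M\|_{\mathrm F})$. Equation (2.2) becomes

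$$\frac d{dt}\operatorname{Tr}S=8\operatorname{Tr}[S(I-S)]+O\big(\varepsilon\operatorname{Tr}S\,\operatorname{Tr}(I-S)\big),\tag{5.5}$$

with an absolute implied constant. For small $\varepsilon$, the right side is at least $\operatorname{Tr}S$ while $\operatorname{Tr}S\le\frac14$. With (5.4), this gives $t_d\le T_\eta\le C(t_d+\log d)$, which proves statement 1.

For statement 3 we use two standard facts. A bounded trajectory of a polynomial gradient flow converges to a critical point [8]. The initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a Lebesgue null set. The latter is the center-stable manifold theorem [13, Theorem III.7], applied to the time-one map as in [10]. It remains to show that every critical point in $\mathcal K$ with $S\ne I$ has a negative Hessian eigenvalue.

Let $\nu=\lambda_{\min}(S)$ at a critical point. If $\nu>\frac1{10}$, then (5.5) gives $0\ge(\frac45-C\varepsilon)\operatorname{Tr}(I-S)$, so $S=I$.

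If $\nu\le\frac1{10}$, the corresponding principal vectors give unit vectors $\theta\in\operatorname{span}\Theta$ and $w\perp\operatorname{span}\Theta$ such that

$$\|W^\top\theta\|^2\le\tfrac65\nu\le0.12,\qquad \|W^\top w\|^2\ge\tfrac15(1-\nu)\ge0.18.$$

Rotate $W$ in the plane spanned by $\theta$ and $w$. This preserves $Q$. By (5.2), the second derivative of the risk along the rotation is

$$-4\big(\|W^\top w\|^2-\|W^\top\theta\|^2\big)+O(\varepsilon)<0.$$

At a critical point this second derivative is a value of the Hessian quadratic form. This proves statement 3. $\square$

**Remark 5.3** (The same link on the Stiefel branch). *Since $\Pi_2\sigma=\|h\|^2$, equation (2.3) gives $\mathcal R(I,M)=\mathcal R(I,0)-2\|M\|_{\mathrm F}^2+O(\|M\|_{\mathrm F}^4)$. The Stiefel flow satisfies $\dot M=4M+O(\|M\|_{\mathrm F}^3)$ and reaches a fixed small overlap in time of order $\log d$. Without the constraint, no finite list of Hermite coefficients bounds even the number of exponentials in the escape time. This remains true when the rank is fixed at two and eventual subspace recovery is assumed.*

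## 6 Scope and Open Problems

Theorem 3.2 covers even polynomial links in rank one under Assumption 3.1. Corollary 3.3 and Theorem 5.2 give matching upper and lower estimates for particular links. They concern recovery of the teacher direction or subspace, and do not assert that the risk tends to zero.

Four questions are left open. First, we do not classify rank-one links whose norm stops at a positive critical point that is not a nondegenerate minimum. In particular, we have not excluded escape times beyond $\exp(d^{O(1)})$ for those links. Second, we do not know whether every polynomial link that escapes with high probability does so within some finite tower of exponentials. Theorem 5.2 shows that the height cannot be bounded in terms of the rank. Third, the slow examples satisfy exact equalities: the octics have no quadratic monomial, and the rank-two link is tuned by $2N+1$ equations. We give no bound on its degree, and its analysis uses the $d^{-1/2}$ difference between the initial column norms. Fourth, sampling error and gradient noise perturb the exponentially small quantities in Sections 3 and 4. Their effect on these escape laws requires a separate analysis.
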